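# Generating in the Limit with Optimal Recall for Every Hallucination Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In language generation in the limit, a learner sees strings from an unknown target language and must produce new ones. Strauss, Butoi and Cotterell showed that when each player produces one string per round, a novel generator can have precision one and recall $\max(1-\beta,\alpha/3)$. Here $\alpha$ and $\beta$ bound the density of the revealed strings from below and above. We determine the optimal worst-case recall for arbitrary time-varying batch sizes of both players and an arbitrary budget on the number of hallucinations, with and without randomness. The answer depends on whether the budget is bounded and on one queueing parameter, the effective batch size. For equal batches of subexponential growth, the deterministic optimum at precision one is $\max(1-\beta,1/2)$. When such batches are unbounded, hallucinations are needed even if the whole target is revealed: the optimum is $1/2$ if the budget asymptotically dominates the batch size, and $0$ otherwise. For unequal batches, the optimum can vary continuously with the growth exponent of the budget.

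## 1 Introduction

Identifying a language from positive examples is impossible for most collections of interest (Gold, 1967; Angluin, 1980). Kleinberg and Mullainathan (2024) showed that eventually producing valid, unseen strings is possible for every countable collection. Kleinberg and Wei (2025a) measured the coverage of a generator by the lower density of its outputs in the target. They later proved that the best guarantee for deterministic, eventually valid generators is $\alpha/2$ when the revealed strings have lower density $\alpha$ (Kleinberg and Wei, 2025b). Cai et al. (2026) simplified this proof and showed that randomization raises the optimum under full enumeration to $1-1/e$.

Strauss et al. (2026) interpret density as recall and allow infinitely many hallucinations at precision one. They obtain recall $\max(1-\beta,\alpha/3)$, where $\beta$ bounds the upper density of the revealed strings. Their model lets each player produce $f(n)$ strings in round $n$, but this bound is proved for $f\equiv1$. For eventually valid generators facing $k$ revealed strings per output, they prove the tight bound $\alpha/(k+1)$. In a model with a verifier, Li et al. (2026) obtain $1-\beta$ for every countable collection, and $1-\alpha/2$ for a particular family and presentation. Hallucination rates have also been studied under deadlines (Ganju et al., 2026) and for uncountable collections (Panigrahi et al., 2026).

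We determine the optimal recall for all batch sizes and all hallucination budgets (Theorem 4.3). Table 1 shows the case of equal batch sizes. There are three main consequences. First, at precision one, the term $\alpha/3$ can be replaced by $1/2$, even when $\alpha=0$. This holds exactly when each batch is negligible compared with the sum of the earlier ones. Second, we find how many hallucinations are needed. With one string per round, they do not help under full enumeration. With $n$ strings in round $n$, a budget of $O(n)$ hallucinations permits no positive recall guarantee, while every budget $\omega(n)$ permits recall $1/2$. Third, we give a schedule on which $n^\theta$ hallucinations yield optimal recall exactly $\min(\theta,1/2)$.

| Batch size of both players | Eventually valid, deterministic | Eventually valid, randomized | Precision 1, deterministic | Precision 1, randomized |
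|---|---|---|---|---|
| Bounded | $\alpha/2$ | $(1-1/e)\alpha$ | $\max(1-\beta,\frac12)$ | $\lambda(\beta)$ |
| Unbounded, subexponential | $0$ | $0$ | $\max(1-\beta,\frac12)$ | $\lambda(\beta)$ |
| Not subexponential | $0$ | $0$ | $1-\beta$ | $1-\beta$ |

*Table 1: Optimal worst-case recall of novel generators. Subexponential means $f(n)=o(\sum_{i<n}f(i))$. We write $\lambda(\beta)=1+(1-b)\ln(1-b)$ with $b=\min(\beta,1-1/e)$. For $f\equiv1$, the entry $\alpha/2$ is due to Kleinberg and Wei (2025b), and the value $1-1/e$ under full enumeration is due to Cai et al. (2026).*

## 2 Precision and recall

**Preliminaries.** We fix an enumeration of $\Sigma^*$ and use it to identify strings with $\mathbb N=\{1,2,\dots\}$. Languages are infinite subsets of $\mathbb N$. A countable collection $\mathcal T$ is listed as $L_1,L_2,\dots$, with repetitions allowed. An **exhaustion** of $S$ is an increasing sequence of finite sets $\emptyset=S_0\subseteq S_1\subseteq\cdots$ with union $S$. We write $x^+=\max(x,0)$ and $f[m,n]=\sum_{i=m}^nf(i)$. Empty sums are zero.

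**Recall.** Let $T_m$ consist of the $m$ smallest elements of the target $T$. The lower and upper **density** of a set $S$ in $T$ are the $\liminf$ and $\limsup$ of $|S\cap T_m|/m$. The **recall** of a generated language $G$ is its lower density in $T$.

**Precision.** The **precision** of an exhaustion $(G_n)$ is $\liminf_n|G_n\cap T|/|G_n|$. Its **tail precision** is defined in the same way with $G_n\setminus G_{n-1}$ in place of $G_n$, with value $1$ for an empty increment. These notions agree with the lower recall, lower precision and lower tail precision in Section 4 of Strauss et al. (2026).

## 3 Generation in the limit

Fix **schedules** $f,g:\mathbb N\to\mathbb N_0$ with divergent sums. An **adversary** consists of a target $T\in\mathcal T$ and an exhaustion $(A_n)$ of an infinite set $A\subseteq T$ with $|A_n\setminus A_{n-1}|\le f(n)$. It is **full** if $A=T$. It is an **$(\alpha,\beta)$-adversary** if $A$ has lower density at least $\alpha$ and upper density at most $\beta$ in $T$.

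In round $n$, the generator sees $A_n$ and adds at most $g(n)$ strings to $G_{n-1}$, forming $G_n$. We put $G=\bigcup_nG_n$. All generators in this paper are **novel**: they output only **free** strings, meaning strings neither revealed nor generated so far. A string is **stolen** if it is revealed while free. Thus the stolen strings form $A\setminus G$.

A generator knows $\mathcal T$ and the schedules, may use the whole history, and is subject to no computational restriction. It may be randomized, in which case the adversary is fixed independently of its random choices.

### 3.1 Hallucination budgets

**Definition 3.1 (Budget).** A **budget** is a function $h:\mathbb N_0\to[0,\infty)$ with $h(0)=0$ and $0\le h(n)-h(n-1)\le g(n)$. A generator **respects** $h$ if, against every adversary, almost surely
$$\sup_n\bigl(|G_n\setminus T|-h(n)\bigr)<\infty.$$

Respecting a bounded budget is the same as **eventual validity**, that is, $|G\setminus T|<\infty$. At the other extreme, every generator respects $h(n)=g[1,n]$. The condition on increments loses no generality. Any nondecreasing $h\ge0$ is respected by the same generators as the budget given by $H(0)=0$ and $H(n)=\min\{h(n),H(n-1)+g(n)\}$.

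### 3.2 Effective batch size

Suppose that revealed strings join a queue and each output removes $k$ of them. If both players use their full schedules, the queue length just after the adversary's move in round $n$ is (Lindley, 1952)
$$Q_k(n)=\max_{1\le m\le n}\bigl(f[m,n]-k\,g[m,n-1]\bigr).$$

**Definition 3.2 (Effective batch size).** A real number $k>0$ is **sufficient** if
$$\sup_n\bigl(Q_k(n)-\varepsilon h(n-1)\bigr)<\infty\qquad\text{for every }\varepsilon>0.$$
The **effective batch size** $\kappa=\kappa(f,g,h)\in[0,\infty]$ is the infimum of the sufficient numbers, with $\inf\emptyset=\infty$.

Every $k>\kappa$ is sufficient. If $f$ and $g$ are constant, then $\kappa=f/g$ for every budget.

**Definition 3.3 (Loss functions).** For $0<k<\infty$ and $t\in[0,1]$, let
$$\varphi^{\rm det}_k(t)=\min\Bigl(t,\frac{k}{k+1}\Bigr),\qquad \varphi^{\rm rand}_k(t)=\int_0^t\Bigl(1+\frac{\ln(1-s)}{k}\Bigr)^+ds.$$
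In both cases, put $\varphi_0(t)=0$ and $\varphi_\infty(t)=t$.

A statement involving $\varphi$ is asserted twice: for deterministic generators with $\varphi^{\rm det}$, and for randomized generators with $\varphi^{\rm rand}$. Each $\varphi_k$ is nonnegative, continuous, nondecreasing and concave, and $\varphi_k\to\varphi_\kappa$ uniformly as $k\to\kappa$. Moreover,
$$1-\varphi_k^{\rm det}(1)=\frac1{k+1}\le\frac1k,\qquad 1-\varphi_k^{\rm rand}(1)=\frac{1-e^{-k}}k\le\frac1k.\tag{1}$$

## 4 Generating with a hallucination budget

Fix $f,g,h$ and $0\le\alpha\le\beta\le1$. We will show that the optimal recall is
$$\rho_{\rm opt}=\begin{cases}1-\varphi_\kappa(\beta)&\text{if }h\text{ is unbounded},\\[2pt] \alpha\,\bigl(1-\varphi_\kappa(1)\bigr)&\text{if }h\text{ is bounded}.\end{cases}$$
For deterministic generators, these values are $\max\bigl(1-\beta,\frac1{\kappa+1}\bigr)$ and $\frac{\alpha}{\kappa+1}$.

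### 4.1 Generation by responses and exploration

Before the game, the generator partitions $\bigcup_iL_i$ into finite blocks. It then combines two mechanisms.

1. **Responses** answer revealed strings with other strings from the same block. Each language splits only finitely many blocks, so responses are eventually valid.
2. **Exploration** outputs early strings from all languages. This recovers strings that are never revealed. It also uses up small blocks before the queue of unanswered strings becomes comparable to their size.

**Relation to earlier work.** Sparse exploration appears in Strauss et al. (2026), Ganju et al. (2026) and Li et al. (2026). Responding inside a block, at random if desired, is the method of Cai et al. (2026), who build on Karp et al. (1990). Their blocks are reserved online from a current hypothesis, whereas ours are fixed in advance. Generating from a single revealed string is also the theme of the memoryless generators of Kleinberg et al. (2026). The main new step here is to tie block sizes and exploration to the queue.

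**Lemma 4.1.** *For every countable collection there is a generator, independent of $\alpha$ and $\beta$, that respects $h$, has precision $1$, and almost surely has recall at least $\rho_{\rm opt}$ against each $(\alpha,\beta)$-adversary. If $g(n)\to\infty$, it also has tail precision $1$.*

*Proof sketch.* A block requests one response for roughly every $\kappa$ of its revealed strings. While it still contains a free string, its unanswered requests are a vanishing fraction of its size. Hence, if a fraction $t$ of the block is revealed, at most a fraction $\varphi_\kappa(t)+o(1)$ is stolen. Concavity lets us sum over blocks. The full proof is in Appendix A.

### 4.2 A matching adversary

Let $K_d=\{y^{2^d}:y\in\mathbb N\}$ for $d\ge1$, so that $K_{d+1}$ is a subset of $K_d$ of density zero. Define the countable collection
$$\mathcal K=\{K_d\cup S:\ d\ge1,\ S\subset\mathbb N\text{ finite}\}.$$

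**Lemma 4.2.** *For every generator that respects $h$ on $\mathcal K$ and every $\eta>0$, there is an adversary for which $A$ has density exactly $\beta$ in $T$ and the expected recall is at most $1-\varphi_\kappa(\beta)+\eta$. If $\beta=1$, this adversary is full, and the generator need only respect $h$ against full adversaries.*

*Proof sketch.* The adversary imitates $K_{D+1}$ for a large fixed $D$. The generator must divide its budget among the $D$ layers $K_d\setminus K_{d+1}$ with $d\le D$. The adversary waits for a suitable burst in the schedule and attacks the least protected layer. It repeats this forever, and the outermost layer attacked infinitely often determines the target. The full proof is in Appendix B.

Imitating sublanguages in stages goes back to Gold (1967), and Ganju et al. (2026) do so with sublanguages of density zero. Our attack on randomized generators adapts the random-order argument of Karp et al. (1990), which Cai et al. (2026) also use.

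### 4.3 Optimal recall

**Theorem 4.3.** *Let $f,g$ be schedules, let $h$ be a budget, and let $0\le\alpha\le\beta\le1$.*

*(a) Every countable collection has a novel generator that respects $h$, has precision $1$, and almost surely has recall at least $\rho_{\rm opt}$ against each $(\alpha,\beta)$-adversary.*

*(b) There is a countable collection on which, for every novel generator respecting $h$ and every $\eta>0$, some $(\alpha,\beta)$-adversary holds the expected recall to at most $\rho_{\rm opt}+\eta$. For $\alpha=\beta=1$, this remains true when only full adversaries are allowed.*

*Proof.* Part (a) is Lemma 4.1. Part (b) is Lemma 4.2 if $h$ is unbounded or $\alpha=1$.

Let $h$ be bounded and $\alpha<1$. Choose $K'_d\supseteq K_d$ in which $K_d$ has density $\alpha$. For $\alpha=0$, take $K'_d=\mathbb N$. Otherwise, add the $\lfloor y/\alpha\rfloor-\lfloor(y-1)/\alpha\rfloor-1$ integers that follow the $y$-th element of $K_d$, for every $y$. This works because the gaps of $K_d$ tend to infinity. Enlarge $\mathcal K$ by all sets $K'_d\cup S$ with $S$ finite.

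Lemma 4.2 with $\beta=1$ gives a full exhaustion of some $T=K_d\cup S$ with expected recall at most $1-\varphi_\kappa(1)+\eta$. Almost surely, $G\setminus T$ is finite. The same exhaustion with target $T'=K'_d\cup S$ is an $(\alpha,\beta)$-adversary and produces the same run. The recall in $T'$ is $\alpha$ times the recall in $T$. ∎

The model of Strauss et al. (2026) is the case $f=g$, where the budget has a sharp threshold.

**Corollary 4.4.** *Let $f=g$. If $\sup_n(f(n)-\varepsilon h(n-1))<\infty$ for every $\varepsilon>0$, then $\kappa=1$. Otherwise $\kappa=\infty$. In particular, the values in Table 1 are optimal, and its last two columns do not increase if the precision requirement is dropped.*

*Proof.* For $k\ge1$ we have $Q_k(n)=f(n)$. For $k<1$ we have $Q_k(n)\ge(1-k)f[1,n-1]$. Since $h(n-1)\le f[1,n-1]$ and $f[1,n-1]\to\infty$, no $k<1$ is sufficient. For the table, apply Theorem 4.3 with $h\equiv0$ and with $h(n)=f[1,n]$. ∎

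For $f\equiv1$, the deterministic value strictly exceeds $\max(1-\beta,\alpha/3)$ whenever $\beta>1/2$. The randomized value does so whenever $\beta>0$.

**Example 1 (Growing batches).** Let $f(n)=g(n)=n$ and consider full adversaries. The optimal deterministic recall is $0$ for $h(n)=O(n)$ and $1/2$ for $h(n)=\omega(n)$. By Lemma 4.1, the value $1/2$ is attained with tail precision $1$. So requiring tail precision to converge to $1$ costs no recall here, whereas requiring it to reach $1$ in finite time reduces the guarantee to $0$.

**Example 2 (A continuous trade-off).** Let $g\equiv1$, and let $(\theta_i)$ list each rational in $(0,1/2)$ infinitely often. Put $f(n)=1$ except during bursts. Burst $i$ starts at a round $n_i\ge\max(3n_{i-1},2^{1/\theta_i})$ and lasts $\lceil n_i^{\theta_i}\rceil$ rounds. Its rate is $1/\theta_i-1$, meaning that $f$ sums to $\lfloor(1/\theta_i-1)t\rfloor$ over its first $t$ rounds. Let $h(n)=n^\theta$ with $0<\theta\le1$.

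Suppose $k>\max(1,1/\theta-1)$. There are $O(\log n)$ bursts up to round $n$. Each burst of rate at most $k$ contributes $O(1)$ to $Q_k(n)$, and each other burst contributes $O(n^{1/(k+1)}\log n)$. Hence $k$ is sufficient. If $k<1$, then $Q_k(n)\ge(1-k)n$. If $1\le k<1/\theta-1$, the bursts with a fixed exponent $\theta'\in(\theta,\frac1{k+1})$ give $Q_k(n)=\Omega(n^{\theta'})$ infinitely often.

Thus $\kappa=\max(1,1/\theta-1)$. The optimal deterministic recall against full adversaries is $\min(\theta,1/2)$.

## 5 Conclusion

The worst-case recall of novel generation is determined by the effective batch size and by whether the hallucination budget is bounded. Hallucinations recover strings that the adversary withholds, and they protect against bursts of revealed strings. Any unbounded budget suffices for the first purpose, while the second depends on how fast the budget grows. Our generator knows the adversary's schedule, and our upper bounds concern worst-case collections. We leave open the optimal recall for an unknown schedule and for each individual collection.

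## A Lower recall bound

### A.1 Exploration schedule

We reserve $r(n)\le g(n)$ outputs of round $n$ for exploration. Write $R(n)=r[1,n]$ and $\tilde g=g-r$. Define $\tilde Q_k$ like $Q_k$, with $\tilde g$ in place of $g$, and put
$$q_j(k)=\sup\{\tilde Q_k(n):R(n-1)<2^j\}.$$

**Lemma A.1.** *We can choose $r$ such that:*

1. *If $h$ is bounded, then $r\equiv0$. Otherwise $R(n)\to\infty$, $R(n)=o(h(n))$ and $r(n)\le1+o(1)g(n)$.*
2. *For every $k>\kappa$, the numbers $q_j(k)$ are finite and $q_j(k)=o(2^j)$.*

*Proof.* If $h$ is bounded, then $Q_k$ is bounded for every $k>\kappa$, so $r\equiv0$ works.

Let $h$ be unbounded. For $\ell\ge1$, the sequence
$$u_\ell(n)=\frac{1+Q_{\kappa+1/\ell}(n+1)}{1+h(n)}$$
tends to zero. (If $\kappa=\infty$, omit the term $Q$.) Put
$$\delta(n)=\sup_{n'\ge n}\Bigl(\sum_{\ell\ge1}2^{-\ell}\min\{1,u_\ell(n')\}\Bigr)^{1/2}.$$
Then $\delta$ takes values in $(0,1]$, is nonincreasing and tends to zero. Also $u_\ell=o(\delta)$ for each $\ell$. Define
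$$R(n)=\Bigl\lfloor\sum_{i\le n}\delta(i)\bigl(h(i)-h(i-1)\bigr)\Bigr\rfloor.$$
We have $0\le r(n)<\delta(n)g(n)+1$, so $r(n)\le g(n)$. Furthermore $R(n)=o(h(n))$ and $R(n)\ge\delta(n)h(n)-1$. It follows that $R(n)\to\infty$, and that $Q_{k'}(n)=o(R(n-1))$ for every $k'>\kappa$.

Given $k>\kappa$, choose $k'\in(\kappa,k)$. Eventually $\delta\le1-k'/k$, so $r[m,n-1]\le(1-k'/k)\,g[m,n-1]+O(1)$, uniformly in $m$ and $n$. Hence $\tilde Q_k\le Q_{k'}+O(1)$. For each $\varepsilon>0$, this gives $q_j(k)\le\varepsilon2^j+O_\varepsilon(1)$. ∎

### A.2 Blocks

If $x$ is the $y$-th smallest element of $L_i$, assign it the number $2^iy$. The **weight** of $x\in\bigcup_iL_i$ is the least number assigned to it. At most $\sum_iN/2^i=N$ strings have weight at most $N$. **Shell** $j\ge1$ consists of the strings with weight in $(2^{j-1},2^j]$.

Blocks are needed only when $\kappa<\infty$. By Lemma A.1, we can choose a nonincreasing sequence $k_j>\kappa$ that tends to $\kappa$ so slowly that $d_j:=q_j(k_j)/k_j=o(2^j)$. Put
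$$B_j=\Bigl\lceil\max\bigl(2^{2j/3},\sqrt{2^jd_j}\bigr)\Bigr\rceil.$$
Then $d_j=o(B_j)$ and $B_j=o(2^j)$. Choose nonnegative integers $s_j\to\infty$ with $2^{s_j}B_j=o(2^j)$.

Split shell $j$ into at most $2^{s_j}$ classes according to membership in $L_1,\dots,L_{s_j}$. Cut each class, in increasing order, into **complete blocks** of size $B_j$ and at most one smaller block. Shell $j$ has at most $2^j/B_j+2^{s_j}=O(2^{j/3})$ blocks. If $N_j$ is the number of blocks in shells $1,\dots,j$, we therefore have
$$\Lambda_j:=d_j+N_j+1=o(B_j).\tag{2}$$

**Lemma A.2.** *Let $T=L_z$.*

1. *All but finitely many blocks that meet $T$ are contained in $T$.*
2. *If $\epsilon_j=o(2^j)$, then the sum of $\epsilon_j$ over the shells meeting $T_m$ is $o(m)$.*
3. *The complete blocks contained in $T_m$ cover all but $o(m)$ of its elements.*

*Proof.* Once $s_j\ge z$, each class of shell $j$ is contained in $T$ or disjoint from it. This gives (1). Elements of $T_m$ have weight at most $2^zm$, so $T_m$ meets only shells with $2^j<2^{z+1}m$. This gives (2). When $s_j\ge z$, the set $T_m$ meets each class in an initial segment, which leaves at most $2^{s_j}B_j=o(2^j)$ of its elements in shell $j$ uncovered. Now (3) follows from (2). ∎

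### A.3 The generator

Each block $P$ has a counter $\nu_P$, initially $0$. All strings are initially unmarked.

**Algorithm 1.** In round $n$, after observing $A_n$:

1. **Respond.** Skip this step if $\kappa=\infty$. A block $P$ in shell $j$ has $\lfloor|A_n\cap P|/k_j\rfloor-\nu_P$ **pending requests**. Do the following $\tilde g(n)$ times, stopping early only if no request is pending.
   - Among blocks with a pending request, take one in the lowest shell, breaking ties by least element. Increase its counter $\nu_P$ by one.
   - If $P\setminus A_n$ has an unmarked string, the response **succeeds**. Mark the least such string in the deterministic version, or a uniformly random one in the randomized version. Output it unless it has already been generated.
2. **Explore.** Output a free string of least weight, $r(n)$ times.
3. **Pad.** Let $s\le n$ be largest such that $\bigcap\{L_i:i\le s,\ A_n\subseteq L_i\}$ is infinite, where an empty intersection is $\mathbb N$. Output the least free strings of this set until the round has $g(n)$ outputs.

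The padding rule is essentially that of Kleinberg and Wei (2025b, Theorem 2.1). We use three properties of the algorithm.

- Marked strings belong to $G$, so they are never stolen.
- The counters, and hence the times of all responses, do not depend on the random choices.
- If a string in shell $j$ is stolen in round $n$, then $R(n-1)<2^j$. Indeed, that string and all earlier exploration outputs are distinct and have weight at most $2^j$.

**Lemma A.3.** *Let $P$ lie in shell $j$, and suppose $R(n-1)<2^j$. Just before the generator moves in round $n$, we have $\nu_P\ge|A_n\cap P|/k_j-\Lambda_j$.*

*Proof.* Let $U$ be the total number of pending requests in shells $1,\dots,j$. Let $m\le n$ be the last round at whose start, before the adversary moves, $U=0$. Each of the rounds $m,\dots,n-1$ ends with $U>0$, so together they give $\tilde g[m,n-1]$ responses to these shells.

Since $k_i\ge k_j$ for $i\le j$, the strings revealed in rounds $m,\dots,n$ create at most $f[m,n]/k_j+N_j$ requests in these shells. The term $N_j$ accounts for rounding. At the stated time, therefore, $U\le\tilde Q_{k_j}(n)/k_j+N_j\le d_j+N_j$. The block $P$ has at most $U$ pending requests, and the claim follows. ∎

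**Lemma A.4.** *Let $P$ be a complete block in shell $j$. Write $B=B_j$, $k=k_j$, $\Lambda=\Lambda_j$ and $a=|A\cap P|$. The number of stolen strings in $P$ is at most*
$$B\varphi_k(a/B)+k\Lambda+\xi_P.$$
*Here $\xi_P=0$ in the deterministic version. In the randomized version, $\xi_P\ge0$ and $\mathbb E\xi_P\le3\sqrt B$.*

*Proof.* **Deterministic version.** Suppose $s\ge1$ strings of $P$ are stolen, and consider the last round in which this happens. All earlier responses to $P$ succeeded, because an unmarked, unrevealed string remained. By Lemma A.3, they marked at least $s/k-\Lambda$ strings. Hence $s+s/k-\Lambda\le B$. Together with $s\le a$, this proves the bound.

**Randomized version.** Let $x_1,\dots,x_{a'}$ be the strings of $P$ revealed in rounds $n$ with $R(n-1)<2^j$. List them in order of appearance, breaking ties by value, and regard them as revealed one at a time. This list is not random, $a'\le a$, and no other string of $P$ can be stolen.

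Just before $x_i$ is revealed, let $X_i$ be the fraction of the $B-i+1$ unrevealed strings of $P$ that are unmarked. Let $Y_i$ indicate that $x_i$ is unmarked. At most $\sum_iY_i$ strings are stolen.

Given $Y_1,\dots,Y_{i-1}$, the number of unmarked, unrevealed strings is determined, and they form a uniformly random subset of that size of the unrevealed strings. This follows by induction, since the property is preserved by a uniform marking and by conditioning on the next $Y_i$. Hence $\mathbb E[Y_i\mid Y_1,\dots,Y_{i-1}]=X_i$.

Revealing $x_l$, for $l<B$, changes the unmarked fraction by $(X_l-Y_l)/(B-l)$. Let $M_i$ be the sum of these changes over $l<i$. They are martingale differences, so
$$\mathbb EM_i^2\le\frac14\sum_{N\ge B-i+1}\frac1{N^2}\le\frac1{B-i+1}.\tag{3}$$

Let $\nu$ be the number of responses to $P$ before $x_i$ is revealed. By Lemma A.3 and the request rule, $i-k\Lambda\le k\nu\le i-1$. If $X_i>0$, all these responses succeeded. The $\ell$-th came after at least $k\ell$ strings of $P$ had been revealed, so it lowered the unmarked fraction by at least $1/(B-k\ell)$. In that case
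$$X_i\le1+M_i-\sum_{\ell=1}^{\nu}\frac1{B-k\ell}\le1+\frac1k\ln\Bigl(1-\frac{k\nu}B\Bigr)+M_i.$$
Put $\psi(s)=(1+\ln(1-s)/k)^+$ for $0\le s<1$ and $\psi(s)=1$ for $s<0$. This function is nonincreasing. Whether or not $X_i>0$, we obtain $X_i\le\psi((i-k\Lambda)/B)+|M_i|$. Also,
$$\sum_{i\le a'}\psi\Bigl(\frac{i-k\Lambda}B\Bigr)\le\int_0^a\psi\Bigl(\frac{y-k\Lambda}B\Bigr)dy\le k\Lambda+B\varphi_k(a/B).$$
The bound therefore holds with $\xi_P=\sum_i|M_i|+|\sum_i(Y_i-X_i)|$. By (3), the first term has expectation at most $2\sqrt B$. By orthogonality of martingale differences, the second has expectation at most $\sqrt B$. ∎

### A.4 Proof of Lemma 4.1

Fix an $(\alpha,\beta)$-adversary with target $T=L_z$.

**Budget and precision.** Responses occur only in blocks that meet $A$. By Lemma A.2(1), they produce finitely many invalid strings. For large $n$, every $L_i\supseteq A_n$ with $i\le z$ contains the infinite set $A$. The padding step then has $s\ge z$, so its outputs lie in $T$. Thus $|G_n\setminus T|\le R(n)+O(1)$, while $|G_n|=g[1,n]\ge h(n)$. By Lemma A.1, the generator respects $h$ and has precision $1$.

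Every sufficiently late round has at most $r(n)\le1+o(1)g(n)$ invalid outputs. This gives tail precision $1$ when $g(n)\to\infty$.

**Error terms.** If $h$ is unbounded, exploration leaves no string of $T$ free forever. Then every string of $T\setminus G$ is stolen, and recall is at least $1-\beta$. This settles $\kappa=\infty$, since in that case $\rho_{\rm opt}=0$ for bounded $h$.

Assume $\kappa<\infty$. For a complete block $P$ in shell $j$, put
$$\epsilon_P=k_j\Lambda_j+\xi_P+B_j\|\varphi_{k_j}-\varphi_\kappa\|_\infty+1.$$
Let $\xi^{(j)}$ be the sum of $\xi_P$ over the at most $2^j/B_j$ complete blocks of shell $j$. Then $\mathbb E[2^{-j}\xi^{(j)}]\le3/\sqrt{B_j}\le3\cdot2^{-j/3}$. These expectations are summable, so $\xi^{(j)}=o(2^j)$ almost surely. With (2) and Lemma A.2(2), we conclude that almost surely
$$\sum_{P\subseteq T_m}\epsilon_P=o(m).\tag{4}$$
Here and below, sums are over complete blocks.

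**Recall for unbounded budgets.** By Lemma A.2(3), Lemma A.4, (4) and concavity,
$$|T_m\setminus G|\le\sum_{P\subseteq T_m}|P|\,\varphi_\kappa\Bigl(\frac{|A\cap P|}{|P|}\Bigr)+o(m)\le m\,\varphi_\kappa\Bigl(\frac{|A\cap T_m|}m\Bigr)+o(m).$$
Hence recall is at least $1-\varphi_\kappa(\beta)$.

**Recall for bounded budgets.** The first $j$ shells make finitely many requests and have priority over later shells, so every request is eventually answered. Let $P$ be a complete block in shell $j$, and let $a=|A\cap P|$.

If all responses to $P$ succeed, then $|G\cap P|\ge a/k_j-1$. If one fails, then every string of $P$ is generated or stolen, and Lemma A.4 gives $|G\cap P|\ge B_j(1-\varphi_{k_j}(1))-k_j\Lambda_j-\xi_P$. Using (1) in the first case and $a\le B_j$ in both, we get
$$|G\cap P|\ge a\bigl(1-\varphi_\kappa(1)\bigr)-\epsilon_P.$$
Summing with Lemma A.2(3) and (4) yields $|G\cap T_m|\ge(1-\varphi_\kappa(1))|A\cap T_m|-o(m)$. Hence recall is at least $\alpha(1-\varphi_\kappa(1))$. ∎

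## B Upper recall bound

Lemma 4.2 is trivial if $\kappa=0$ or $\beta=0$. We assume that both are positive and use the convention $1/\infty=0$.

### B.1 Windows

A **window** is an interval of rounds $[m,n]$. We view it as a sequence of single **moves**. Round $t$ contributes $f(t)$ adversary moves followed by $g(t)$ generator moves, except that the generator moves of round $n$ are omitted. A player may pass on a move. A **stretch** is a set of consecutive moves.

**Lemma B.1.** *For every $\sigma>0$ there is $\varepsilon>0$ with the following property. For all $J$, $n_0$ and $c$, there is a window $[m,n]$ with $m>n_0$ and $F:=f[m,n]\ge\varepsilon h(n-1)+c$, in which any union of at most $J$ stretches containing $a$ adversary moves contains at most $a/\kappa+\sigma F$ generator moves.*

*Proof.* If $\kappa=\infty$, put $k=1/\sigma$. Otherwise choose $0<k<\kappa<k'$ with $1/k-1/k'\le\sigma/2$. Since $k$ is not sufficient, there is $\varepsilon>0$ such that, for arbitrarily large $c$, some window satisfies
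$$F\ge k\,g[m,n-1]+\varepsilon h(n-1)+c.$$
We may require $m>n_0$, because deleting the rounds up to $n_0$ lowers $F$ by at most the constant $f[1,n_0]$. The window has at most $F/k$ generator moves, which settles the case $\kappa=\infty$.

Let $\kappa<\infty$ and $q=\max_{t\le n}Q_{k'}(t)$. Since $k'$ is sufficient, $q\le\varepsilon'h(n-1)+O_{\varepsilon'}(1)$ for every $\varepsilon'>0$. For large $c$, it follows that $(J+1)q/k'\le\sigma F/2$.

Consider a stretch with $a'\ge1$ adversary moves, the first in round $s$ and the last in round $t$. It contains at least $g[s,t-1]\ge(f[s,t]-q)/k'\ge(a'-q)/k'$ generator moves. The last bound also holds for $a'=0$. The complement of the given union consists of at most $J+1$ stretches, with $F-a$ adversary moves in total. So the number of generator moves in the union is at most
$$\frac Fk-\frac{F-a-(J+1)q}{k'}\le\frac a\kappa+\sigma F.\qquad∎$$

### B.2 A single attack

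**Lemma B.2.** *For every $\eta>0$ there is $\varepsilon>0$ such that, for all $J$, $n_0$ and $c$, there are a window $[m,n]$ with $m>n_0$ and an integer $B$ with $M:=JB\ge\varepsilon h(m-1)+c$ for which the following holds.*

*Fix a generator, the adversary's play before round $m$, and a set $V$ of $M$ unrevealed strings divided into $J$ **cells** of size $B$. Let $W=|V\cap G_{m-1}|$. There is a fixed play of rounds $m,\dots,n$ that reveals only strings of $V$, at most $\beta B$ from each cell, and steals in expectation at least $(\varphi_\kappa(\beta)-\eta)M-\mathbb EW$ strings.*

*Proof.* In each case below we choose $b\in(0,\beta]$ depending only on $\kappa$, $\beta$ and $\eta$. Take a window from Lemma B.1 with $\sigma=\eta/8$ and a sufficiently large constant, and put $B=\lfloor F/(bJ)\rfloor$. Then $bM\le F\le2M$. The lower bound on $M$ holds with half the $\varepsilon$ of Lemma B.1. We may assume that $B$ is as large as we wish in terms of $J$, $\kappa$, $\beta$ and $\eta$.

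**Case 1: deterministic generators.** Put $b=\varphi^{\rm det}_\kappa(\beta)$. For a cell $v$, let $s_v$ and $o_v$ count its strings stolen and generated so far in the window. Its **debt** is $o_v-s_v/\kappa$. The cell is **open** if it has a free string and $s_v<\lfloor bB\rfloor$. Closed cells never reopen.

On each move, the adversary steals from an open cell of greatest debt, and passes if no cell is open. Since the generator is deterministic, this defines a fixed play. No cell is open at the end. Otherwise all $F\ge J\lfloor bB\rfloor$ adversary moves would have stolen a string, and every cell would have reached $\lfloor bB\rfloor$.

Let $\mathcal X$ be the set of cells that end with $s_v<\lfloor bB\rfloor$. These cells close by running out of free strings, after which their debts do not change. We claim that
$$\sum_{v\in\mathcal X}(o_v-s_v/\kappa)\le\sigma F+J(J+1)/\kappa.\tag{5}$$

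Call a time between moves **calm** if every open cell has debt at most $1/\kappa$. The start of the window is calm. Cells that are closed from the start have debt $0$. For each other cell of $\mathcal X$, take the stretch from the last calm time before its closing move through that move. Stretches with different starting times are disjoint. Among those with the same starting time, keep only the longest. At most $J$ stretches remain.

Consider a remaining stretch with $a$ adversary moves and $o$ generator moves. Track the sum of the positive parts of the debts of the cells that are open at its start. Initially this sum is at most $J/\kappa$. A generator move raises it by at most $1$, and an adversary move never raises it. Every adversary move, except possibly the first move of the stretch, is made at a time that is not calm and so lowers the sum by $1/\kappa$. Hence the cells of $\mathcal X$ that close in this stretch have total debt at most $o-a/\kappa+(J+1)/\kappa$. Summing over the stretches and applying Lemma B.1 proves (5).

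The cells of $\mathcal X$ have no free strings, so $|\mathcal X|B\le W+\sum_{v\in\mathcal X}(s_v+o_v)$. With (5) and $b\le(1+1/\kappa)^{-1}\le1$, this gives
$$\sum_{v\in\mathcal X}s_v\ge b|\mathcal X|B-W-\sigma F-J(J+1)/\kappa.$$
Every other cell has $s_v\ge bB-1$. For large $B$, the total is at least $(b-\eta)M-W$.

**Case 2: randomized generators.** The function $\varphi^{\rm rand}_\kappa$ is continuous, and constant on $[1-e^{-\kappa},1]$. So we can choose $0<b<\beta$ with $b\le1-e^{-\kappa}$ and $\varphi_\kappa(b)\ge\varphi_\kappa(\beta)-\eta/4$. Order $V$ uniformly at random. The adversary reveals the first $\lfloor bM\rfloor$ strings on its first $\lfloor bM\rfloor$ moves and then passes.

Define the nonincreasing function $p$ by $p(y)=(bM-y)/(M-y)$ on $[0,bM]$, by $p(y)=1$ for $y<0$, and by $p(y)=0$ for $y>bM$. Given the history, the order of the unrevealed strings is uniform. Thus a string generated after $i$ adversary moves is revealed later in the window with probability at most $p(i)$.

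If $\kappa<\infty$, Lemma B.1 shows that the $\ell$-th generator move follows at least $\kappa(\ell-\sigma F)$ adversary moves. The expected number of strings that are first generated and then revealed within the window is therefore at most
$$\sum_{\ell\ge1}p\bigl(\kappa(\ell-\sigma F)\bigr)\le\sigma F+\frac M\kappa\int_0^b\frac{b-s}{1-s}\,ds=\sigma F-\frac M\kappa\int_0^b\ln(1-s)\,ds.$$
The final bound also holds for $\kappa=\infty$, since there are then at most $\sigma F$ generator moves. As $b\le1-e^{-\kappa}$, the expected number of stolen strings is at least $M\varphi_\kappa(b)-1-\sigma F-\mathbb EW$.

The number of strings revealed from a given cell is hypergeometric, with mean at most $bB$ and variance at most $B$. By Chebyshev's inequality, some cell exceeds $\beta B$ with probability at most $J/((\beta-b)^2B)$, which is at most $\eta/4$ for large $B$. Discarding these orders removes at most $\eta M/4$ from the expectation. By averaging, some remaining order has the required property. ∎

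### B.3 Proof of Lemma 4.2

We prove the bound with $3\eta$ in place of $\eta$. Take $\varepsilon$ from Lemma B.2 and fix an integer $D\ge1/(\varepsilon\eta)$. Define the **layers** $C_d=K_d\setminus K_{d+1}$ for $d\le D$, and $C_{D+1}=K_{D+1}$.

We maintain a **plan** $Z\subseteq K_1$ that contains all revealed strings. Initially, $Z$ contains the $y$-th element of each layer exactly when $\lfloor\beta y\rfloor>\lfloor\beta(y-1)\rfloor$. The exhaustion is built in phases, together with numbers $1=x_0<x_1<\cdots$. After phase $i$, every revealed string outside $C_{D+1}$ is at most $x_i$, and the plan has been changed only within $[1,x_i]$.

**Phase $i$.** Suppose that rounds $1,\dots,n_0$ have been fixed. Consider the **idle continuation**, which reveals the remaining elements of $Z\cap C_{D+1}$ in increasing order at the permitted speed. It is an adversary with target $K_{D+1}\cup A_{n_0}\in\mathcal K$, and it is full if $\beta=1$. Since the generator respects $h$, there is a constant $c_0\ge0$ such that, against this continuation,
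$$\Pr\bigl[\,|G_t\setminus K_{D+1}|\le h(t)+c_0\text{ for all }t\,\bigr]\ge1-\eta.\tag{6}$$

Apply Lemma B.2 with $J=i^2$ and $c=\max(\varepsilon c_0,Jx_{i-1})$ to obtain $[m,n]$, $B$ and $M=i^2B$. Follow the idle continuation through round $m-1$.

For $d\le D$, let $V_d$ consist of the elements of $C_d$ with ranks in $(iB,(i+i^2)B]$, divided into $i^2$ consecutive cells. Since $B\ge x_{i-1}$, these strings exceed $x_{i-1}$ and are unrevealed. The sets $V_d$ are disjoint and avoid $K_{D+1}$. By (6), some $d\le D$ satisfies
$$\mathbb E|V_d\cap G_{m-1}|\le\frac{h(m-1)+c_0}D+\eta M\le\frac M{\varepsilon D}+\eta M\le2\eta M.$$
Attack this $V_d$ as in Lemma B.2. In expectation, at least $(\varphi_\kappa(\beta)-3\eta)M$ of its strings are stolen.

Each cell contains at least $\lfloor\beta B\rfloor$ elements of $Z$ and at most that many revealed strings. Change $Z$ within each cell so that it contains the revealed strings and keeps the same number of elements there. Put $x_i=\max V_d$. End the phase by revealing all remaining elements of $Z\cap K_d\cap[1,x_i]$, which takes finitely many rounds.

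These choices depend only on the law of the generator, so they define a fixed exhaustion.

**The target.** The plan below $x_i$ is final after phase $i$. Let $Z$ now denote the limiting plan, and let $d$ be the least index attacked infinitely often. Then $A\setminus K_d$ is finite and $A\cap K_d=Z\cap K_d$. Put $T=K_d\cup A\in\mathcal K$. The layer $C_d$ has density $1$ in $T$.

Among the first $y$ elements of $C_d$, exactly $\lfloor\beta y\rfloor$ belong to $Z$, unless rank $y$ lies inside an attacked cell. If that cell belongs to phase $i$, the count differs from $\lfloor\beta y\rfloor$ by at most $B\le y/i$. Hence $A$ has density exactly $\beta$ in $T$. If $\beta=1$, then $Z=K_1$ throughout, so $A=T$.

**Recall.** Consider the phases $i$ that attack $C_d$. Let $M_i$ be the size of the attacked set and $m_i=|T\cap[1,x_i]|$. Since $|C_d\cap[1,x_i]|=(1+1/i)M_i$, we have $M_i/m_i\to1$. A novel generator never outputs a stolen string, so along these phases
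$$\mathbb E\,\frac{|G\cap T_{m_i}|}{m_i}\le1-\varphi_\kappa(\beta)+3\eta+o(1).$$
By Fatou's lemma, the expected recall is at most $1-\varphi_\kappa(\beta)+3\eta$. ∎
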